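# The Pooled PC-Algorithm: Nonparametric Causal Structure Learning in Large Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning the directed edges among the measured nodes of a large random network from observational data. Every edge may carry its own unknown nonlinear function, the network may contain hubs and feedback loops, and almost all nodes may be unmeasured. In such networks no two measured nodes need be separable by any conditioning set, and all correlations may vanish. We develop a polynomial-time algorithm that conditions on one variable at a time and pools many individually undetectable collider signals. We prove its consistency for stable networks with at least polylogarithmic degrees and independent random edge signs, without a faithfulness assumption. In Erdős–Rényi and power law networks with feedback, it recovers every measured edge and its direction from $O(d_{\max}\log p/q)$ samples. Here $d_{\max}$ is the largest expected degree, $p$ is the number of measured nodes, and $q$ is the measured fraction, which may tend to zero. For Erdős–Rényi networks this rate is optimal, even if the model is linear Gaussian and the skeleton is known.

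## 1 Introduction

Directed graphs are a standard description of regulation in biological systems. Such systems are nonlinear, they contain feedback, and a typical analysis includes only a small part of them. It is therefore important to know whether causal directions can be learned from observational data when these difficulties occur together.

Existing methods address them in part. The PC-Algorithm (Spirtes et al., 2000) is consistent for sparse high-dimensional directed acyclic graphs, or DAGs (Kalisch and Bühlmann, 2007). Related methods allow hidden variables (Colombo et al., 2012), feedback (Mooij and Claassen, 2020) and nonparametric tests (Chakraborty and Shojaie, 2022). They all search for conditional independences, and their high-dimensional guarantees rest on strong faithfulness, which is restrictive (Uhler et al., 2013). Methods for additive noise models avoid this assumption, but their high-dimensional theory concerns sparse, fully observed DAGs (Bühlmann et al., 2014).

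Sondhi and Shojaie (2018) proposed using the structure of large random networks. Building on Anandkumar et al. (2012), their reduced PC-Algorithm (rPC) estimates the skeleton of a linear DAG by blocking a few short paths and ignoring the long ones. Chen et al. (2021) extended this approach to hidden and selection variables. Both methods need a form of faithfulness. Sondhi and Shojaie found that theirs rarely holds in dense graphs, and they left dense graphs, larger edge weights and nonlinear models open.

In this paper, we show that a network with many weak edges can be learned in all three of these situations, even with feedback and mostly hidden nodes. We prove two facts about such networks. First, to leading order, all dependence between two nodes is due to a direct edge between them. Second, the sum of the collider statistics at a node tells its parents from its children, although each term is far below the sampling noise. These facts give the *pooled PC-Algorithm*. It needs no more samples, up to a constant, than are necessary for a linear Gaussian network. To our knowledge, this is the first high-dimensional guarantee for recovering directed edges that allows nonparametric mechanisms, feedback and pervasive hidden confounding together.

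Several ingredients have precedents. Sun et al. (2007) orient edges by collecting votes from kernel collider tests. Pernice and Rotter (2013) and Schiefer et al. (2017) use colliders to estimate directions in linear networks with feedback, and the latter report in simulations that this tolerates hidden nodes. Matta et al. (2019) prove recovery of the measured part of a dense random graph from time series of a symmetric linear diffusion. Our proof uses the cavity method (Mézard et al., 1987), with which Clark (2026) derives a linear description of the covariance matrix of nonlinear recurrent networks. We need more than that matrix, since it can be diagonal in our model. The Hessian estimates follow the idea of second-order Poincaré inequalities (Chatterjee, 2009).

Section 2 describes the model and Section 3 the algorithm. Section 4 establishes consistency. Section 5 treats Erdős–Rényi and power law networks and gives the lower bound. Section 6 discusses limitations, and the appendices contain the proofs.

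## 2 Preliminaries

### 2.1 Background

The network has nodes $V=\{1,\dots,N\}$, of which a subset $O$ of size $p\ge 3$ is observed. The variables follow the structural equation model (SEM)

$$X_v=f_v(h_v,Z_v),\qquad h_v=\sum_{u\ne v}\psi_{vu}(X_u),\tag{1}$$

where the $Z_v$ are independent standard normal variables. The functions $f_v$ and $\psi_{vu}$ are unknown. Since $f_v$ transforms $Z_v$, the noise need not be Gaussian or additive. The case $f_v(h,z)=h+z$ is an additive model, as in Voorman et al. (2014). We observe $n$ independent copies of $X_O$ from one network.

Edge functions are built from a dictionary. Let $\nu$ be a probability measure on a family of $C^2$ functions $\phi_\omega$ with $|\phi_\omega(0)|,|\phi_\omega'|,|\phi_\omega''|\le1$. Put $H=L^2(\nu)$, assumed separable, and $\phi(x)=(\phi_\omega(x))_\omega\in H$. We assume

$$\psi_{vu}(x)=\langle W_{vu},\phi(x)\rangle,\qquad W_{vu}\in H .$$

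For example, the functions $\cos(\omega x+\omega')/(1+\omega^2)$, with $\omega$ Cauchy and $\omega'$ uniform on $[0,2\pi]$, give the whole Sobolev space of order three on $\mathbb R$. Functions such as $x$ can be added as atoms of $\nu$.

There is an edge $u\to v$, with *head* $v$, when $W_{vu}\neq0$. We write $adj(m)$ for the set of observed neighbours of $m$. We regard $W$ as an operator from $H^N$ to $\mathbb R^N$. Operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$, and $a\otimes b$ is the operator $z\mapsto\langle b,z\rangle a$.

Expectations $\mathbb E$ are taken over the noise, with the network fixed. Define

$$Y_v=\phi(X_v),\qquad \Sigma_{uv}=\operatorname{Cov}(Y_u,Y_v),\qquad g_v=\mathbb E\big[\phi'(X_v)\,\partial_1f_v(h_v,Z_v)\big].$$

Thus $\|\Sigma_{uv}\|_F^2$ is the Hilbert–Schmidt independence criterion (Gretton et al., 2005), and $g_v\in H$ is the mean response of $v$ to its input. The *effect* of $u$ on $v$ is

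$$\Delta_{uv}=\operatorname{Cov}\big(Y_u,\;g_v\psi_{vu}(X_u)\big)=\Sigma_{uu}W_{vu}\otimes g_v .$$

It vanishes unless $u\to v$. Theorem 1(i) gives its interventional meaning.

### 2.2 Methods Based on Separating Sets

The PC-Algorithm and its relatives delete an edge when they find a separating set, and use those sets to orient the remaining edges. In our setting there may be no such sets.

Take an Erdős–Rényi network with random directions and degree much larger than $\log N$, and hide at least half of its nodes. With high probability the hidden nodes form a strongly connected graph, and every observed node has a hidden parent and a hidden child. Any two observed nodes are then joined by directed paths through hidden nodes, in both directions. An exact separation oracle says nothing about the observed edges.

## 3 The Pooled PC-Algorithm

Our method rests on two observations. The first is that indirect paths carry random signs and largely cancel. If degrees are of order $d$ and edges have size $d^{-1/2}$, all indirect paths together contribute only about $d^{-1}+N^{-1/2}$ to $\Sigma_{uv}$. As in rPC, the skeleton can therefore be found by thresholding.

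The second observation concerns directions. For $\lambda>0$, consider the regularized conditional covariance operator (Fukumizu et al., 2004)

$$\Sigma_{ua\mid m}=\Sigma_{ua}-\Sigma_{um}(\Sigma_{mm}+\lambda I)^{-1}\Sigma_{ma}.$$

A collider $u\to m\leftarrow a$ contributes only about $1/d$ to it, which is no larger than the contribution of the neglected paths. However, the collider's contribution is aligned with $\Sigma_{ma}$. We therefore form

$$\Theta_{um}=\sum_{a\in adj(m)\setminus\{u\}}\Sigma_{ua\mid m}\,\Sigma_{am}.\tag{2}$$

If $u\to m$, every other observed parent of $m$ adds a negative multiple of $\Delta_{um}$ to this sum. If $m\to u$, there are no such terms. Algorithm 1 tests which case holds.

> **Algorithm 1: The pooled PC-Algorithm**
>
> INPUT: $n$ observations of $X_O$; thresholds $(\alpha_v)_{v\in O}$ and $t$; ridge parameter $\lambda$.
>
> OUTPUT: A directed graph on $O$.
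>
> 1. Compute sample covariance operators $\hat\Sigma_{uv}$ from the first half of the data, and $\tilde\Sigma_{uv}$ from the second half.
> 2. Join $u$ and $v$ if $\|\hat\Sigma_{uv}\|_F>\min(\alpha_u,\alpha_v)$. Let $\widehat{adj}(m)$ be the resulting neighbours of $m$, and set $\hat s_m=\sum_{a\in\widehat{adj}(m)}\|\hat\Sigma_{am}\|_F^2$.
> 3. For each joined pair, name its endpoints $u,m$ so that $\alpha_u\le\alpha_m$, and compute $\hat\Theta_{um}=\sum_{a\in\widehat{adj}(m)\setminus\{u\}}\tilde\Sigma_{ua\mid m}\hat\Sigma_{am}$.
> 4. Orient $u\to m$ if $\|\hat\Theta_{um}\|_F>t\,\hat s_m\|\hat\Sigma_{um}\|_F$. Otherwise orient $m\to u$.

For a fixed finite dictionary the cost is $O(np^2+p^3)$. In general, all the statistics can be computed from the $p$ Gram matrices of the kernel $\langle\phi(x),\phi(x')\rangle$, in time polynomial in $n$ and $p$.

## 4 Algorithm Analysis and Asymptotics

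### 4.1 Consistency

Throughout, $K\ge2$ is a fixed constant.

**Assumption 1 (Smooth, noisy mechanisms).** Each $f_v$ is a fixed $C^2$ function with $|\partial_1f_v|\le1$. Its other first and second partial derivatives are bounded by $K$. For $v\in O$, all $h$, and all Lipschitz $C^1$ functions $\chi$,

$$|\partial_h\,\mathbb E\chi(f_v(h,Z_v))|\le K\operatorname{sd}\chi(f_v(h,Z_v)).\tag{3}$$

Condition (3) bounds the Fisher information that a node carries about its input. By Gaussian integration by parts, it holds for some constant whenever $\partial_2f_v$ is bounded away from zero.

**Assumption 2 (Random network).** The $W_{vu}$ are independent of each other and of the noise, and $W_{vu}$ has the same law as $-W_{vu}$. For each pair, at least one of $W_{uv},W_{vu}$ is identically zero. There are numbers $\pi\le1$ and $w_v\in[1/N,1]$ such that

$$\Pr(W_{vu}\ne0)\le\pi,\qquad \|W_{vu}\|\le w_{uv}:=\min(w_u,w_v),$$

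and the expected degree of $v$ is at most $K/w_v^2$.

The shapes of the edge functions and the permitted directions are arbitrary. Nodes with small $w_v$ may be hubs. Our small parameter is

$$\varepsilon=\max_vw_v+\sqrt\pi .$$

**Assumption 3 (Stability).** We have $\|W\|\le K$, and $\|(I-WD)^{-1}\|\le K$ for every diagonal operator $D:\mathbb R^N\to H^N$ with $\|D\|\le1$. Also, $|\mathbb EX_v|\le K\log N$ for all $v$.

The first two conditions make (1) uniquely solvable. They follow from $\|W\|\le\beta<1$, which is the directed walk-summability of Sondhi and Shojaie. For the acyclic networks of Section 5, they hold without any smallness condition.

Let $s_m=\sum_{a\in O}(\|W_{ma}\|^2+\|W_{am}\|^2)$ be the total observed weight at $m$.

**Assumption 4 (Minimum effect).** Every edge $u\to v$ between observed nodes has $\|\Delta_{uv}\|_F\ge w_{uv}/K$. For a given $s\in(0,1]$, we have $s_m\ge s$ for all $m\in O$.

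Assumptions 3 and 4 are properties of the realized network. Our theorems bound the probability that they hold while the conclusion fails. The first theorem describes the population quantities.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\lambda\in(0,1]$. There are an absolute constant $C_0$ and a constant $C=C(K)$ with the following property. Put $\delta=\varepsilon(\log N)^{C_0}$. For $N\ge N_0(K,\lambda)$, outside an event of probability $1/N$, Assumption 3 implies the following for all distinct $u,m\in O$.*

*(i) For $|x|,|x'|\le2K\log N$,*

$$\big\|\mathbb E[Y_m\mid do(X_u=x)]-\mathbb E[Y_m\mid do(X_u=x')]-g_m\{\psi_{mu}(x)-\psi_{mu}(x')\}\big\|\le w_u\delta .$$

*(ii) $\|\Sigma_{um}-\Delta_{um}-\Delta_{mu}^T\|_F\le w_{um}\delta$.*

*(iii) If $w_u\le Kw_m$, then $\sum_{a\in adj(m)\setminus\{u\}}\|\Sigma_{ua}\|_F^2\le\delta^2$ and*

$$\|\Theta_{um}+\kappa_m\Delta_{um}\|_F\le w_u\big(C\sqrt\lambda\,s_m+\delta\big),$$

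*where $\kappa_m=\langle g_m,(\Sigma_{mm}+\lambda I)^{-1}g_m\rangle\sum_{a\in O}\|\Sigma_{aa}W_{ma}\|^2$.*

Call $m\in O$ *regulated* if $\sum_{a\in O}\|W_{ma}\|^2\ge s_m/K$, so that a fixed share of its observed weight is incoming. We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There are positive constants $\lambda,t,c,C,N_0$, depending only on $K$, with the following property. Let $N\ge N_0$, $\delta\le cs$ and*

$$n\ \ge\ \frac{C\log p}{s\,\min_{v\in O}w_v^2}.$$

*Then, outside an event of probability $2/p$, Assumptions 3 and 4 imply that Algorithm 1 returns the true skeleton on $O$ and the true direction of every edge whose head is regulated. This holds simultaneously for all thresholds with $w_v/K^2\le\alpha_v\le w_v/(2K)$.*

### 4.2 On the Faithfulness Assumption

Assumption 4 bounds the effect of each edge from below. It places no condition on sums over paths or on conditional dependence. Theorem 1(ii) proves that other paths do not cancel an edge, which faithfulness would assume.

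Theorem 1(ii) also shows that every unshielded triple has $\|\Sigma_{ua\mid m}\|_F=O(\delta\max_vw_v)$. Single v-structures are thus much weaker than edges, and pooling is what makes them usable.

### 4.3 Tuning Parameter Selection

The parameters $\lambda$ and $t$ are constants, and the scales $w_v$ need not be known. Suppose each observed $v$ has an observed neighbour $u$ with $w_u\ge w_v/K$. Then $\max_{u\neq v}\|\hat\Sigma_{uv}\|_F$ is within constant factors of $w_v$, by Appendix B. A small constant multiple of it is a valid choice of $\alpha_v$, after enlarging $K$. Neither $N$ nor the hidden fraction is an input.

## 5 Application: Erdős–Rényi and Power Law Networks

Fix expected degrees $\theta_1,\dots,\theta_N$ with minimum $d$, maximum $d_{\max}$ and mean $O(d)$. Join $u$ and $v$ independently with probability $\theta_u\theta_v/\sum_a\theta_a$. This includes Erdős–Rényi graphs and truncated power laws with exponent above two. Direct the edges by independent fair coins (the *feedback model*) or along a uniformly random order (the *acyclic model*).

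Let $w_v=b/\sqrt{\theta_v}$ for a constant $b>0$. Give each edge an arbitrary preassigned element of $H$ of norm at most $w_{uv}$, multiplied by an independent random sign. Observe each node independently with probability $q$, where

$$q\ \ge\ (\log N)^{C_0+1}\Big(\frac1{\sqrt d}+\frac{d_{\max}}{\sqrt{Nd}}\Big).\tag{4}$$

For Erdős–Rényi graphs and fixed $q$, this allows all degrees from polylogarithmic to $N$ divided by a polylogarithm. For $d=\sqrt N$, it allows $q=N^{-1/4}$ up to logarithms.

**Corollary 1.** *Let $b<1/2$ in the feedback model, and let $b$ be arbitrary in the acyclic model. Suppose Assumption 1 holds. Suppose also that the bound on the means in Assumption 3 and the bound on the effects in Assumption 4 hold with probability tending to one. Fix $\gamma\in(0,1)$. There is a constant $C$ such that, if*

$$n\ge C\,d_{\max}\log p\,/\,q,$$

*then with probability tending to one Algorithm 1, tuned as in Theorem 2, returns:*

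*(a) the exact directed graph on $O$, in the feedback model;*

*(b) the exact skeleton on $O$, and the true direction of every edge whose head is not among the first $\gamma N$ nodes, in the acyclic model.*

The conditions on means and effects hold in the following examples, as verified in Appendix C. In both, the dictionary has an atom at the identity function.

**Example 1.** Let $f_v(h,z)=h+z$, and let the edge functions be arbitrary odd functions with $\int_{-1}^1\psi_{vu}^2\ge c\,w_{uv}^2$. They need not be monotone. Linear Gaussian networks are a special case.

**Example 2.** In the acyclic model, let $\psi_{vu}(x)=\pm c\,w_{uv}x$ and $f_v(h,z)=z+\frac12\tanh(h)\tanh(z)$, and give the dictionary an atom at $\log\cosh$. Parents affect only the spread of their children, and the covariance matrix of $X$ is exactly diagonal.

The rate in Corollary 1 cannot be improved, including its dependence on $q$.

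**Theorem 3.** *Consider the feedback model with $\theta_v\equiv d$, $f_v(h,z)=h+z$ and $\psi_{vu}(x)=\pm bx/\sqrt d$, where $b<1/2$. Assume (4). There is $c>0$ such that, if $n\le c\,d\log(qN)/q$ and $N$ is large, every estimator misdirects some observed edge with probability at least $1/2$. This remains true if the estimator is given the skeleton and the edge weights.*

## 6 Discussion

Large degrees make causal directions learnable under nonlinearity, feedback and extensive hidden confounding. For Erdős–Rényi networks with feedback, the sample complexity is of order $d\log p/q$. Hiding nodes costs a factor $1/q$, while not knowing the functional forms costs only a constant.

The results have limits. They need weak edges and growing degrees, so they complement the sparse theory of rPC and do not contain it. The independent signs are essential to our proof. Reciprocal edges, discrete variables and hidden nodes with strong effects on their children are excluded. Combining a sparse set of strong edges with the weak network studied here is a natural next step.

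## Appendix A. Proof of Theorem 1

We delete one node, so that its edges become independent of the remaining system, and then restore it. Lemmas 1 and 2 collect deterministic and probabilistic estimates. Lemmas 3 and 4 control the effect of restoring the node, and Lemmas 5 and 6 turn this into a formula for covariances.

Let $\mathcal S$ be the event in Assumption 3, and let $C$ denote constants depending only on $K$. Adapting a notation of Erdős et al. (2013), write $A\prec a$, or $A=O_\prec(a)$, if there is an absolute constant $k$ such that

$$\Pr\big(\mathcal S,\ \|A\|>(\log N)^ka\big)\le N^{-L}$$

for every $L$ and all large $N$, uniformly in all indices. This relation is preserved under products and under sums and maxima over nodes.

For $a\ge N^{-3}$, it is also preserved under $L^2$ averaging over the noise or $\omega$, provided the fourth moment of $A$ is polynomially bounded on $\mathcal S$. Indeed, by Markov's inequality the exceptional set has measure at most $N^{-L}$ for all but an $N^{-L}$ fraction of networks, and Cauchy–Schwarz applies. Lemma 1 supplies this moment condition wherever we average.

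Put $F_v=\phi\circ f_v$. Allow an external input $\iota\in\mathbb R^N$, so that $h=WF(h,z)+\iota$, and write $\Phi(\iota,z)=F(h,z)\in H^N$. Then $Y=\Phi(0,Z)$.

**Lemma 1.** *On $\mathcal S$, the maps $h$ and $\Phi$ are well defined, $C^2$ and $C$-Lipschitz. For unit vectors $\xi\in\mathbb R^{2N}$ and $\ell\in H^N$,*

$$\|\partial^2\Phi[\xi,\cdot]\|_F\le C,\qquad\|\langle\ell,\partial^2\Phi[\cdot,\cdot]\rangle\|_F\le C.\tag{5}$$

*The same holds after any node is deleted.*

*Proof.* Taking $D$ to consist of difference quotients in Assumption 3 gives

$$\|h-h'\|\le K\,\|\{h-WF(h,z)\}-\{h'-WF(h',z)\}\|.\tag{6}$$

So $h\mapsto h-WF(h,z)$ is an injective local diffeomorphism with closed range, and hence a bijection. Let

$$D=\operatorname{diag}(\partial_1F_v),\qquad B=(I-WD)^{-1},\qquad G=I+DBW=(I-DW)^{-1}.$$

The derivatives of $\Phi$ in $\iota$ and $z$ are

$$R=DB,\qquad J=G\operatorname{diag}(\partial_2F_v),$$

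and both are bounded. Let $(\mathcal L\xi)_v\in\mathbb R^2$ be the derivative of $(h_v,z_v)$ in direction $\xi$, so that $\|\mathcal L\|\le C$. Differentiating again,

$$\partial^2\Phi[\xi,\xi']=G\big(\nabla^2F_v[(\mathcal L\xi)_v,(\mathcal L\xi')_v]\big)_v .$$

Each operator in (5) is therefore a block diagonal operator multiplied by bounded operators. The blocks have Hilbert–Schmidt norms at most $C\|(\mathcal L\xi)_v\|$ and $C\|(G^T\ell)_v\|$, respectively. Summing their squares gives (5).

Finally, setting $D_u=0$ makes $I-WD$ block triangular, with the matrix for the network without $u$ as a diagonal block. That network thus satisfies the same two norm bounds. ∎

Let $Z_t=tZ+\sqrt{1-t^2}Z'$, with $Z'$ an independent copy of $Z$. We use the standard Gaussian covariance identity

$$\operatorname{Cov}(A_1(Z),A_2(Z))=\int_0^1\mathbb E\big[\partial A_1(Z)\,\partial A_2(Z_t)^T\big]dt.\tag{7}$$

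It gives $\|\Sigma\|\le C$ for $\Sigma=\operatorname{Cov}(Y)$. By Gaussian concentration, each $X_v-\mathbb EX_v$ is sub-Gaussian with constant $C$. In particular, $|X_v|\le2K\log N$ outside an event of superpolynomially small probability. We write $\bar R=\mathbb ER$.

Fix a node $u$. A superscript $0$ refers to the network with $u$ deleted, at input zero. Its vectors are extended by zero at $u$, and are set to zero if that network fails the two norm bounds. Let $r=(W_{ua})_{a\ne u}$ and $y=(W_{au})_{a\ne u}$. These are independent of each other and of the deleted system. We regard $y$ as the operator $\chi\mapsto(\langle y_a,\chi\rangle)_a$, so that $y^T\gamma=\sum_a\gamma_ay_a$. On $\mathcal S$, $\|r\|$ and the operator norm of $y$ are at most $K$.

**Lemma 2.** *The degree of $u$ is $O_\prec(w_u^{-2})$. Let $z$ be $r$ or $y$. For fixed operators $L_a$, $M_{ab}$ and $M$:*

*(a) $\sum_aL_az_a\prec w_u\big\{\sqrt\pi\,(\sum_a\|L_a\|^2)^{1/2}+\max_a\|L_a\|\big\}$;*

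*(b) $\sum_{a,b}\langle z_a,M_{ab}z_b\rangle\prec w_u\varepsilon\,(\sum_{a,b}\|M_{ab}\|^2)^{1/2}$;*

*(c) $y^TMr\prec w_u\varepsilon\|M\|$.*

*Proof.* Let $I_a=1\{z_a\ne0\}$ have mean $\pi_a$. For $c_a\ge0$, Bernstein's inequality gives

$$\textstyle\sum_aI_ac_a\prec\sum_a\pi_ac_a+\max_ac_a.\tag{8}$$

This bounds the degree. Now condition on the $z_a$ up to their signs. Hoeffding's inequality in Hilbert space (Pinelis, 1994) bounds the sum in (a) by $O_\prec(w_u(\sum_aI_a\|L_a\|^2)^{1/2})$, and (8) completes (a).

In (b), normalize so that $\sum\|M_{ab}\|^2=1$. The off-diagonal part is $O_\prec(w_u^2)$ by the Hanson–Wright inequality. The diagonal part is at most $w_u^2\sum_aI_a\|M_{aa}\|$. Since $\sum_a\pi_a^2\le K\pi/w_u^2$, (8) and Cauchy–Schwarz bound it by $O_\prec(w_u\sqrt\pi+w_u^2)$.

In (c), let $\|M\|=1$. Then $\|Mr\|\le K$, and $\|Mr\|_\infty\prec w_u$ by (a). Apply (a) to $y$, conditionally on $r$. ∎

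We apply Lemma 2 conditionally on the deleted system and the noise. Under $do(X_u=x)$, the other nodes have features $Y^x=\Phi^0(y\phi(x),Z)$ and inputs $h^x$. By uniqueness, taking $x=X_u$ recovers the original system. For $\ell\in H^{V\setminus u}$, put

$$\Lambda_\ell=y^T(R^0)^T\ell\in H .$$

**Lemma 3.** *Let $\ell$ be a function of the weights other than $y$, with $\|\ell\|\le C$. Uniformly over $|x|\le2K\log N$,*

$$\partial\Phi^0(y\phi(x),Z)-\partial\Phi^0(0,Z)\prec w_u,\tag{9}$$

$$\langle\ell,Y^x-Y^0\rangle=\langle\Lambda_\ell,\phi(x)\rangle+O_\prec(w_u\varepsilon).\tag{10}$$

*Moreover, $h_u=\tilde h+O_\prec(w_u\varepsilon)$, where $\tilde h=\langle r,Y^0\rangle$.*

*Proof.* Note that $\|\phi(x)\|\le1+|x|\prec1$. The linear prediction of $h^x-h^0$ is $k=B^0y\phi(x)$. Its coordinates are $k_j=\langle\beta_j,\phi(x)\rangle$, where $\beta_j=\sum_aB^0_{ja}y_a\prec w_u$ by Lemma 2(a). Hence $\|k\|\prec1$ and $\|k\|_\infty\prec w_u$.

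By Taylor's theorem, $h^0+k$ solves the equation for $h^x$ up to a residual of norm at most $C\|k\|\|k\|_\infty$. So (6) gives

$$\|h^x-h^0-k\|\prec w_u .$$

Thus $\|h^x-h^0\|_\infty\prec w_u$. The diagonal operators in $R$ and $J$ then change by $O_\prec(w_u)$, which proves (9).

Write $Y^x-Y^0=D^0(h^x-h^0)+\rho$, where $\|\rho_j\|\le C(h^x_j-h^0_j)^2$. Solving the structural equations gives

$$Y^x-Y^0=R^0y\phi(x)+G^0\rho .$$

Let $c_j=\|((G^0)^T\ell)_j\|$, so that $\sum_jc_j^2\le C$. Then

$$|\langle\ell,G^0\rho\rangle|\prec\sum_jc_j\|\beta_j\|^2+w_u^2=\sum_{a,b}M_{ab}\langle y_a,y_b\rangle+w_u^2,$$

where $M=(B^0)^T\operatorname{diag}(c)B^0$. As $\|M\|_F\le C$, Lemma 2(b) proves (10). None of the random events used depends on $x$.

For the last claim, take $\ell=r$ and $x=X_u$ in (10), and note that $\Lambda_r\prec w_u\varepsilon$ by Lemma 2(c). ∎

Call $\ell\in H^N$ *free of $u$* if it is a function of the weights not incident to $u$, with $\ell_u=0$ and $\|\ell\|\le C$.

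**Lemma 4.** *If $\ell$ is free of $u$, then*

$$\|\Sigma\ell-\Sigma^0\ell\|+\|\bar R^T\ell-(\bar R^0)^T\ell\|\prec w_u.\tag{11}$$

*Moreover,*

$$R_{uu}=D_u+O_\prec(w_u),\qquad(R_{au})_{a\ne u}=R^0yD_u+O_\prec(w_u).\tag{12}$$

*Proof.* Let $A=\partial\Phi^0(yY_u,Z)$, and let $R'$ be its input part. For any direction $\xi$, the chain rule gives

$$(\partial\Phi\,\xi)_{V\setminus u}=A\xi+R'y\,(\partial\Phi\,\xi)_u.\tag{13}$$

By (9) and Lemma 2(a), $y^TR'^T\ell\prec w_u$. Pairing (13) with $\ell$ and using (9) yields

$$(\partial\Phi-\partial\Phi^0)^T\ell\prec w_u.\tag{14}$$

Averaging bounds the second term of (11).

Now let $\xi$ be bounded, vanish at $u$, and be independent of $(r,y)$. The vector $A\xi$, extended by zero, solves the linearized full system with an additional input $-\langle r,A\xi\rangle$ at $u$. Therefore

$$\partial\Phi\,\xi=A\xi+\langle r,A\xi\rangle R_{\cdot u}.$$

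By (9) and Lemma 2(a), this equals $\partial\Phi^0\xi+O_\prec(w_u)$. By (7), $\Sigma\ell=\int_0^1\mathbb E[J(Z)J(Z_t)^T\ell]\,dt$. Apply (14) at $Z_t$, and then the last estimate with noise direction $\xi=J^0(Z_t)^T\ell$. This proves (11).

Finally, let $\xi$ be a unit input at $u$. Then (13) reads $(R_{au})_{a\ne u}=R'yR_{uu}$, and $R_{uu}=D_u(1+\langle r,R'yR_{uu}\rangle)$. Since $y^TR'^Tr\prec w_u$, (12) follows from (9). ∎

**Lemma 5.** *If $\ell$ is free of $u$, then*

$$(\Sigma\ell)_u=g_u\langle r,\Sigma^0\ell\rangle+\Sigma_{uu}\,\mathbb E\Lambda_\ell+O_\prec(w_u\varepsilon),\tag{15}$$

$$\mathbb E\langle\Lambda_\ell,D_u\rangle=\langle\mathbb E\Lambda_\ell,g_u\rangle+O_\prec(w_u\varepsilon).\tag{16}$$

*Proof.* Let $U=F_u(\tilde h,Z_u)$ and $\bar F(h)=\mathbb EF_u(h,Z_u)$. By Lemma 3, up to errors $O_\prec(w_u\varepsilon)$,

$$Y_u=U,\qquad D_u=\partial_1F_u(\tilde h,Z_u),\qquad\langle\ell,Y\rangle=\langle\ell,Y^0\rangle+\langle\Lambda_\ell,U\rangle .$$

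To the same accuracy, $\operatorname{Cov}(U)=\Sigma_{uu}$ and $\mathbb E\bar F'(\tilde h)=g_u$. Since $Z_u$ is independent of the deleted system,

$$(\Sigma\ell)_u=\operatorname{Cov}(\bar F(\tilde h),\langle\ell,Y^0\rangle)+\operatorname{Cov}(U,\langle\Lambda_\ell,U\rangle)+O_\prec(w_u\varepsilon).$$

*The first covariance.* Define

$$\tau(Z)=J^0(Z)\int_0^1\mathbb E[J^0(Z_t)^T\ell\mid Z]\,dt .$$

Then $\mathbb E\tau=\Sigma^0\ell$, and the two bounds in (5) give $\|\partial\tau\|_F\le C$. Applying (7) twice, the first covariance equals

$$\mathbb E[\bar F'(\tilde h)\langle r,\tau\rangle]=\mathbb E\bar F'(\tilde h)\,\langle r,\Sigma^0\ell\rangle+\int_0^1\mathbb E\big[\bar F''(\tilde h)\,\langle r,J^0(Z)\,\partial\tau(Z_t)^Tr\rangle\big]dt .$$

The operator in the quadratic form is independent of $r$ and has Hilbert–Schmidt norm at most $C$. By Lemma 2(b), the integral is $O_\prec(w_u\varepsilon)$.

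*The second covariance.* Let $\gamma=(R^0)^T\ell$, so that $\Lambda_\ell=y^T\gamma$ and $\|\partial\gamma\|\le C$ by (5). Let $\Psi$ be an operator-valued function with $\Psi'(\tilde h)\prec1$. Then (7) and Lemma 2(c) give

$$\mathbb E[\Psi(\tilde h)\Lambda_\ell]-\mathbb E\Psi(\tilde h)\,\mathbb E\Lambda_\ell=\int_0^1\mathbb E\big[\Psi'(\tilde h)\,y^T\partial\gamma(Z_t)J^0(Z)^Tr\big]dt\prec w_u\varepsilon .$$

Take $\Psi(h)=\mathbb E[(F_u(h,Z_u)-\mathbb EU)\otimes F_u(h,Z_u)]$. It satisfies $\|\Psi'(\tilde h)\|\le C(1+\|U\|+\|\mathbb EU\|+|Z_u|)\prec1$. Also, $\mathbb E[\Psi(\tilde h)\Lambda_\ell]$ is the second covariance and $\mathbb E\Psi(\tilde h)=\operatorname{Cov}(U)$. This proves (15). Taking $\Psi(h)=\langle\bar F'(h),\cdot\rangle$ proves (16). ∎

Call a vector $\ell=\ell(W)$ *local to $m$* if, for every $a\ne m$, there is a vector $\ell^{(a)}$ free of $a$ with $\ell-\ell^{(a)}\prec w_a$.

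**Lemma 6.** *If $\ell$ is local to $m$ and $u\ne m$, then*

$$\mathbb E\Lambda_{\ell^{(u)}}=(\bar R^T\ell)_mW_{mu}+O_\prec(w_u\varepsilon),\tag{17}$$

$$(\Sigma\ell^{(u)})_u=g_u\langle W_{um},(\Sigma\ell)_m\rangle+(\bar R^T\ell)_m\,\Sigma_{uu}W_{mu}+O_\prec(w_u\varepsilon).\tag{18}$$

*Proof.* For $a\ne m$, apply (11) with node $a$ deleted and read off coordinate $a$. This gives $(\Sigma\ell)_a\prec w_a$ and $(\bar R^T\ell)_a\prec w_a$.

Now delete $u$. By (11), the vectors $\Sigma^0\ell^{(u)}$ and $(\bar R^0)^T\ell^{(u)}$ are within $O_\prec(w_u)$ of $\Sigma\ell$ and $\bar R^T\ell$. So their coordinates other than $m$ are $O_\prec(\varepsilon)$. They are also bounded and independent of $(r,y)$. By Lemma 2(a), those coordinates contribute $O_\prec(w_u\varepsilon)$ to $\langle r,\Sigma^0\ell^{(u)}\rangle$ and to $\mathbb E\Lambda_{\ell^{(u)}}=y^T(\bar R^0)^T\ell^{(u)}$. Keeping coordinate $m$ gives (17), and (15) then gives (18). ∎

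*Proof of Theorem 1.* For fixed $\omega$, adjoin $\phi_\omega$ to $\phi$ as an extra coordinate on which all weights vanish. This leaves the model unchanged and alters only the constants above. Let $e_{m,\omega}$ be the unit vector with $\langle e_{m,\omega},Y\rangle=\phi_\omega(X_m)$. Bounds that hold for each $\omega$ become bounds in $H$, or in Hilbert–Schmidt norm, on averaging over $\nu$.

*Parts (i) and (ii).* The vector $e_{m,\omega}$ is local to $m$. By (12), $(\bar R^Te_{m,\omega})_m=g_m(\omega)+O_\prec(w_m)$. So (17) gives

$$\mathbb E\Lambda_{e_{m,\omega}}=g_m(\omega)W_{mu}+O_\prec(w_u\varepsilon).\tag{19}$$

Together with (10), this proves (i). Likewise (18) gives

$$\Sigma_{um}=g_u\otimes\Sigma_{mm}W_{um}+\Sigma_{uu}W_{mu}\otimes g_m+O_\prec(w_u\varepsilon).\tag{20}$$

Exchanging $u$ and $m$ gives the same formula with error $O_\prec(w_m\varepsilon)$. This proves (ii).

*Part (iii).* Let $\mathcal A=adj(m)\setminus\{u\}$. Then $|\mathcal A|\prec w_m^{-2}\le K^2w_u^{-2}$. By (8), $u$ has $O_\prec(1+\pi|\mathcal A|)$ neighbours in $\mathcal A$. Hence (20) gives the first claim:

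$$\sum_{a\in\mathcal A}\|\Sigma_{ua}\|_F^2\prec|\mathcal A|w_u^2\varepsilon^2+w_u^2(1+\pi|\mathcal A|)\prec\varepsilon^2.\tag{21}$$

Let $\ell$ have coordinates $\ell_a=\operatorname{Cov}(Y_a,\phi_\omega(X_m))$ for $a\in adj(m)$, and zero elsewhere. Let $\ell^{(a)}$ be the same vector computed with $a$ deleted. Applying (11) to $e_{m,\omega}$ shows that $\ell$ is local to $m$. By (21) and Cauchy–Schwarz,

$$\sum_{a\in\mathcal A}\Sigma_{ua}\ell_a=(\Sigma\ell^{(u)})_u+O_\prec(w_u\varepsilon).$$

Apply (18) and average over $\omega$ to obtain

$$\sum_{a\in\mathcal A}\Sigma_{ua}\Sigma_{am}=g_u\otimes\Gamma W_{um}+\Sigma_{uu}W_{mu}\otimes\zeta+O_\prec(w_u\varepsilon),$$

where $\Gamma=\sum_{a\in adj(m)}\Sigma_{ma}\Sigma_{am}$ and $\zeta=\sum_{a\in adj(m)}\Sigma_{ma}\bar R_{am}$.

Put $T=(\Sigma_{mm}+\lambda I)^{-1}$. The remaining part of (2) is $-\Sigma_{um}T\Gamma+O_\prec(w_u^3)$. Using (20) and $I-T\Sigma_{mm}=\lambda T$,

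$$\Theta_{um}=g_u\otimes\lambda\Gamma TW_{um}+\Sigma_{uu}W_{mu}\otimes(\zeta-\Gamma Tg_m)+O_\prec(w_u\varepsilon).\tag{22}$$

We next evaluate $\Gamma$ and $\zeta$. Let

$$P=\sum_{a\in O}\|\Sigma_{aa}W_{ma}\|^2,\qquad Q=\sum_{a\in O}\|g_a\|^2\,W_{am}\otimes W_{am},$$

so that $P+\|Q\|\le Cs_m\prec1$. Node $m$ has $O_\prec(w_m^{-2})$ neighbours. Each is a parent or a child but not both, and has $\Sigma_{ma}\prec w_m$. Part (ii) therefore gives

$$\Gamma=P\,g_m\otimes g_m+\Sigma_{mm}Q\Sigma_{mm}+O_\prec(\varepsilon).$$

For $\zeta$, delete $m$. By (12), replacing $(\bar R_{am})_{a\neq m}$ with $\mathbb E[R^0yD_m]$ changes $\zeta$ by $O_\prec(w_m)$. By (16) and (19), applied to $e_{a,\omega}$, coordinate $a$ of this vector is $g_a\langle W_{am},g_m\rangle+O_\prec(w_m\varepsilon)$. Summing as before,

$$\zeta=\Sigma_{mm}Qg_m+O_\prec(\varepsilon).$$

Since $\kappa_m=P\langle g_m,Tg_m\rangle$, we obtain, up to errors $O_\prec(\varepsilon)$,

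$$\zeta-\Gamma Tg_m=-\kappa_mg_m+\Sigma_{mm}Q\,\lambda Tg_m,\qquad\lambda\Gamma T=P\,g_m\otimes\lambda Tg_m+\lambda\Sigma_{mm}Q\Sigma_{mm}T.\tag{23}$$

It remains to bound $\lambda Tg_m$. Apply (3) at $m$ conditionally on $\tilde h$, and use Lemma 3. Uniformly over $\chi\in H$, this gives

$$|\langle\chi,g_m\rangle|\le K\langle\chi,\Sigma_{mm}\chi\rangle^{1/2}+\|\chi\|\,O_\prec(\varepsilon).$$

Taking $\chi=Tg_m$ shows that $\langle g_m,Tg_m\rangle^{1/2}\le K+O_\prec(\varepsilon)$. Hence $\|\lambda Tg_m\|\le K\sqrt\lambda+O_\prec(\varepsilon)$. Also $\|\Sigma_{mm}T\|\le1$. Every term on the right-hand sides of (23), other than $-\kappa_mg_m$, thus has norm at most $C\sqrt\lambda s_m+O_\prec(\varepsilon)$. Substitution in (22) proves (iii), and a union bound over pairs completes the proof. ∎

## Appendix B. Proof of Theorem 2

Fix a network that satisfies Assumptions 3 and 4 and the conclusions of Theorem 1. Put $\eta=\sqrt{\log p/n}$.

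For fixed operators $L_a$, let $S=\sum_aL_a(Y_a-\mathbb EY_a)$ and $\sigma^2=\sum_a\|L_a\|_F^2$. Then $\mathbb E\|S\|^2\le\|\Sigma\|\sigma^2$, and $S$ is a $C\sigma$-Lipschitz function of $Z$. So $\|S\|$ is sub-Gaussian with constant $C\sigma$. Similarly, $\|Y_v-\mathbb EY_v\|$ is sub-Gaussian with constant $C$.

We apply Bernstein's inequality in Hilbert space (Pinelis, 1994). With probability $1-p^{-6}$, the sample covariance of $Y_v$ and $S$ has Hilbert–Schmidt error at most $C\sigma\eta$. Likewise, that of $Y_u$ and $Y_v$ has error at most $C\eta$. We use these bounds at most $10p^2$ times, so all of them hold with probability at least $1-1/p$.

*Skeleton.* By Theorem 1(ii), $\hat\Sigma_{uv}$ is within $w_{uv}\delta+C\eta$ of $\Delta_{uv}+\Delta_{vu}^T$. For suitable constants in the theorem, this error is less than $w_{uv}/(2K^2)$. By Assumption 4, step 2 returns the true skeleton.

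Since $\|\Delta_{uv}\|_F\le C\|W_{vu}\|$, the quantities $\|W_{vu}\|$, $\|\Delta_{uv}\|_F$, $\|\Sigma_{uv}\|_F$ and $\|\hat\Sigma_{uv}\|_F$ are all comparable to $w_{uv}$ on each observed edge $u\to v$. In particular, $\hat s_m$ is comparable to $s_m$.

*Sampling error of $\hat\Theta$.* In step 3, $\alpha_u\le\alpha_m$ implies $w_u\le Kw_m$. So Theorem 1(iii) applies, and $w_{um}$ is comparable to $w_u$. For $v\in\{u,m\}$ and $\mathcal A=adj(m)\setminus\{u\}$,

$$\sum_{a\in\mathcal A}(\tilde\Sigma_{va}\hat\Sigma_{am}-\Sigma_{va}\Sigma_{am})=\sum_{a\in\mathcal A}(\tilde\Sigma_{va}-\Sigma_{va})\hat\Sigma_{am}+\sum_{a\in\mathcal A}\Sigma_{va}(\hat\Sigma_{am}-\Sigma_{am}).$$

Given the first half of the data, the first sum is a sample covariance error with $L_a=\hat\Sigma_{ma}$. The second is one with $L_a=\Sigma_{va}$. In each case $\sigma^2\le Cs_m$; for $v=u$ in the second sum, this uses $\delta^2\le s$. Also,

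$$\|\tilde\Sigma_{um}(\tilde\Sigma_{mm}+\lambda I)^{-1}-\Sigma_{um}T\|_F\le C_\lambda\eta,\qquad\Big\|\sum_{a\in\mathcal A}\Sigma_{ma}\Sigma_{am}\Big\|_F\le Cs_m .$$

Together these give $\|\hat\Theta_{um}-\Theta_{um}\|_F\le C_\lambda\eta(\sqrt{s_m}+s_m)$.

*Orientation.* By Theorem 1(iii),

$$\frac{\|\hat\Theta_{um}+\kappa_m\Delta_{um}\|_F}{\hat s_m\|\hat\Sigma_{um}\|_F}\le C\sqrt\lambda+\frac{C\delta}{s}+\frac{C_\lambda\,\eta}{\sqrt s\,w_u}.\tag{24}$$

If $m\to u$, then $\Delta_{um}=0$. If $u\to m$ and $m$ is regulated, then

$$\kappa_m\ge\frac{\sum_{a\in O}\|\Delta_{am}\|_F^2}{\|\Sigma_{mm}\|+1}\ge\frac{s_m}{C}.$$

In that case $\kappa_m\|\Delta_{um}\|_F\ge2t\,\hat s_m\|\hat\Sigma_{um}\|_F$ for a constant $t>0$ that does not depend on $\lambda$. Choose $\lambda$, and then the constants $c$ and $C$ of the theorem, so that (24) is less than $t$. Step 4 is then correct in both cases. ∎

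## Appendix C. Proofs for Section 5

*Proof of Corollary 1.* Given $O$ and the permitted directions, Assumption 2 holds with $\pi=d_{\max}^2/(Nd)$. By (4), $\delta=o(q)$ and $qd/\log N\to\infty$.

*Stability.* We use Bandeira and van Handel (2016, Corollary 3.12), applied to the symmetric dilation. Let an $N\times N$ matrix have independent symmetric scalar entries bounded by $w$, with row and column variance sums at most $\sigma^2$. For each fixed $a>0$, its norm exceeds $(2+a)\sigma+x$ with probability at most $2N\exp(-x^2/(C_aw^2))$.

Let $W^*$ have entries $\pm\|W_{vu}\|$ with independent signs. Expand $\operatorname{tr}(WW^T)^k$ and average over the signs. By Cauchy–Schwarz, each surviving term is at most the corresponding term for $W^*$. Taking $k=\lceil\log^2N\rceil$ and using Markov's inequality gives $\|W\|\le(2+o(1))\sigma+o(1)$ with probability tending to one.

Here we may take $\sigma=b$, which settles the feedback model. In the acyclic model, cut the order into a constant number $j$ of equal blocks. By Chebyshev's inequality, each carries at most a $2/j$ share of $\sum_v\theta_v$, with probability tending to one. The block diagonal part $W_0$ then has $\sigma^2\le2b^2/j$, so $\|W_0\|\le1/2$ for large $j$. The matrix $(I-W_0D)^{-1}(W-W_0)D$ is bounded and nilpotent of order at most $j$. A finite Neumann series bounds $(I-WD)^{-1}$.

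*Observed weight.* At least half of the nodes have $\theta_a\le Cd$; call them light. Each is joined to $m$ with probability at least $c\theta_m/N$. By the bound on effects, such an edge has squared norm at least $c/\theta_m$ when both ends are observed. Chernoff's inequality now gives $cq\le s_m\le Cq$ for all $m\in O$.

Counting only light parents shows that the incoming observed weight is at least $cq$ at every observed node of the feedback model. In the acyclic model, at least $\gamma N/4$ of the first $\gamma N$ nodes are light with probability tending to one. So the same bound holds at all later nodes. After enlarging $K$, these nodes are regulated, and Theorem 2 applies with $s=cq$. ∎

*Verification of the examples.* In both examples $\mathbb EX=0$ by symmetry, and

$$\|\Delta_{uv}\|_F\ge\|g_v\|\operatorname{Var}\psi_{vu}(X_u)/\|W_{vu}\| .$$

In Example 1, the identity coordinate of $g_v$ equals one. By Lemma 3, $X_u=\tilde h+Z_u+o(1)$ in $L^2$, where $\tilde h$ is centred, has bounded variance and is independent of $Z_u$. The density of $\tilde h+Z_u$ is thus bounded below on $[-1,1]$, and $\operatorname{Var}\psi_{vu}(X_u)\ge c'w_{uv}^2$.

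In Example 2, each $X_v$ has mean zero given its predecessors, so all correlations vanish. It has the sign of $Z_v$ and satisfies $|X_v|\ge|Z_v|/2$, so its variance is at least $1/4$. The $\log\cosh$ coordinate of $g_v$ is $\frac12\mathbb E[\tanh(X_v)\tanh(Z_v)\operatorname{sech}^2(h_v)]$. This is bounded below, because $h_v$ is independent of $Z_v$ and $\mathbb Eh_v^2\le C$. ∎

*Proof of Theorem 3.* Take the dictionary to consist of the identity alone, so that $R=G=(I-W)^{-1}$ and $\Sigma=GG^T$. Lemma 4 shows that all entries of $E_1=G-I$ are $O_\prec(\varepsilon)$. From $\Sigma=W\Sigma+G^T$ and (20),

$$\Sigma_{vv}=1+\sum_aW_{va}^2\Sigma_{aa}+O_\prec(\varepsilon),\qquad\text{where}\quad\sum_aW_{va}^2=b^2/2+O_\prec(\varepsilon).$$

This system is a contraction in the maximum norm. With $\sigma^2=(1-b^2/2)^{-1}$, it follows from this and (20) that all entries of $E_2=\Sigma-\sigma^2I$ are $O_\prec(\varepsilon)$.

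Enlarging $C_0$ if necessary, the following therefore hold with probability tending to one:

- all entries of $E_1$ and $E_2$ are at most $\sqrt q$ in absolute value;
- $\|W\|$ is bounded away from one;
- the network has at most $Nd$ edges.

Call such a network good.

Reversing an edge $e=\{u,v\}$ of a good network adds to $W$ an antisymmetric matrix $A$ with two nonzero entries, each of size $b/\sqrt d$. The covariance changes by $GA\Sigma-\Sigma AG^T$, up to $O(1/d)$ in Frobenius norm. The terms $\sigma^2A$ cancel, leaving

$$E_1A\Sigma+AE_2-\Sigma AE_1^T-E_2A .$$

All the covariance matrices involved have eigenvalues bounded above and below. The Kullback–Leibler divergence between the two laws of $X_O$ therefore satisfies

$$KL_e\le\frac Cd\Big(\frac1d+\sum_{j=1,2}\ \sum_{i\in\{u,v\}}\ \sum_{a\in O}(E_j)_{ai}^2\Big).$$

Given $u,v\in O$, every other node is observed with probability $q$, and the columns of $E_j$ are bounded. So the conditional mean of $KL_e$ is at most $Cq/d$. The sum of $KL_e$ over observed edges thus has mean at most $CNq^3$. With probability tending to one, the number $M$ of observed edges is at least $q^2Nd/4\ge qN$.

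Now draw the true network, reverse a uniformly chosen observed edge $e$, and reveal the resulting network $W'$ to the estimator. Reversal preserves the law of the network. Hence, given $W'$ and $O$, the edge $e$ is uniform among the $M$ observed edges. An estimator that finds all directions identifies $e$. By Fano's inequality, with the law under $W'$ as reference, its conditional probability of success is at most

$$\frac{nM^{-1}\sum_eKL_e+\log2}{\log M}.$$

Averaging over good $W'$ and over $O$ bounds the probability of success by $Cnq/(d\log(qN))+o(1)$. This is below $1/2$ for small $c$. ∎
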